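# PSPACE-hardness of the high-precision solution of convex control and planning problems

Claude

*Autonomous unpublished manuscript*

The paper determines what precision costs in constrained dynamic optimization when the dimension is part of the input. Computing $m$ binary digits of the minimum of $\int_0^1(|x|^2+|u|^2)\,dt$ subject to $\dot x=Bu$, $x(0)=x_0$, $0\le u\le1$, for rational $B$ and $x_0$ of norm at most one, is shown to be PSPACE-complete. This remains true when the condition number is exponentially close to one. Computing the optimal cost of an open multiclass fluid network is also PSPACE-complete, so separated continuous linear programs are PSPACE-hard. So is a concave Kendrick–Taylor planning model with linear production. Hardness is meant under polynomial-time Turing reductions. The hard instances have growing dimension, coefficients written in binary and exponentially small tolerances.

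## 1. Introduction

The adaptive precision principle of Klessig and Polak [8] refines the discretization of a control problem as the iterates improve. Tołwiński [16] combined it with penalties, conjugate gradients and a growing orthonormal expansion of the control. He obtained strong convergence for linear systems with bounded controls and uniformly convex cost. He also applied the method to the planning model of Kendrick and Taylor [7], and observed that computing time grew fastest with the horizon.

This leaves the question of how cheap precision can be made. A convex quadratic program is solved to accuracy $\varepsilon$ in time polynomial in its size and in $\log(1/\varepsilon)$. A uniform discretization of a convex control problem gives time polynomial in $1/\varepsilon$. One might hope to close the gap by adapting the mesh, since collocation converges exponentially if the solution is sufficiently smooth on every mesh interval [5].

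We prove that, when the dimension is part of the input, no algorithm closes this gap unless P = PSPACE. The obstruction appears already for an integrator with bounds on the controls, a unit horizon, and no state or terminal constraints. It carries over to the planning model. A second construction treats fluid networks, the standard example of separated continuous linear programs. For such programs a finite simplex-type method is known [17], and for network versions there are approximation schemes polynomial in $1/\varepsilon$ [3]. These works leave the existence of a polynomial algorithm open.

The closest earlier result is Kawamura's theorem [6] that the solution of a Lipschitz differential equation can be PSPACE-complete. There the right-hand side is a specially built polynomial-time function, and the schedule of the computation is written into its dependence on time. Hardness is also known for periodic problems with integer variables [10] and for stochastic queueing networks [12]. Parametric linear programs can have exponentially many pieces [9]. Oracle models such as [11] postulate a price of precision instead of deriving one. We know of no earlier hardness result for the deterministic convex problems considered here.

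Several ideas are borrowed. Evaluating quantifiers by integration, and erasing the results afterwards, comes from [6]; erasure by running backwards is due to Bennett [1]. Rapidly decreasing weights make a quadratic program imitate a circuit in [2]. Repeated folding is a familiar source of exponentially many oscillations [15]. The new point is that the optimal solution of a convex problem with constant data can generate both the schedule and the memory of the computation.

Section 2 states the results for the control problem and Section 3 those for the planning models. The proofs are collected in the Appendix.

## 2. The cost of precision under bounds on the control

Let $A$, $B$ be rational $d\times d$ matrices and $x_0$ a rational vector, with $\|A\|,\|B\|,|x_0|\le1$. Consider the minimization of

$$f(u)=\int_0^1\big(|x(t)|^2+|u(t)|^2\big)\,dt, \tag{2.1}$$

$$\dot x=Ax+Bu,\qquad x(0)=x_0, \tag{2.2}$$

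over the set

$$Q=\{u\in L_2^d(0,1)\mid 0\le u_j(t)\le1\ \text{ for all } j \text{ and almost all } t\}. \tag{2.3}$$

The minimizer $u^*$ is unique and continuous. With $f^*=f(u^*)$ we have

$$f(u)-f^*\ge\|u-u^*\|_2^2\qquad\text{for }u\in Q. \tag{2.4}$$

To *compute* a quantity means to find it within $2^{-m}$, given the data in binary and $m$ in unary. Such a task is *PSPACE-hard* if, with a subroutine for it, every problem decidable in polynomial space is decidable in polynomial time. It is *PSPACE-complete* if it can also be carried out in polynomial space.

We use two classical facts. Nondeterministic polynomial space equals deterministic polynomial space [13]. It is PSPACE-complete to decide the truth of

$$\forall\xi_n\,\exists\xi_{n-1}\cdots\forall\xi_2\,\exists\xi_1\ \ \Phi(\xi_1,\dots,\xi_n), \tag{2.5}$$

where $n$ is even and $\Phi$ is a conjunction of Boolean clauses [14].

THEOREM 2.1. For the problem (2.1)–(2.3):

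(1) $f^*$ and the first control move $u^*(0)$ can be computed in polynomial space.

(2) Both tasks are PSPACE-hard, even if $A=0$ and $\|B\|\le2^{-d}$. One computation of $u^*(0)$, or two of $f^*$, suffice to decide (2.5).

In case (2) the spectrum of the Hessian of $f/2$ lies in $[1,1+4^{-d}]$. Each exact projected gradient step therefore gains at least $2d$ binary digits. The difficulty lies in carrying out these few steps precisely.

The hardness proof passes through an auxiliary object. Write $a_+=\max(a,0)$, $a_-=(-a)_+$, and

$$(Kz)(s)=\int_0^1\min(s,r)\,z(r)\,dr .$$

Thus $y=Kz$ solves $y''=-z$, $y(0)=y'(1)=0$. A *cascade* is a sequence of functions on $[0,1]$, called gates, of the form

$$z_k=(\varphi_k)_+,\qquad \varphi_k(s)=b_ks+\sum_{j<k}c_{kj}(Kz_j)(s),\qquad k=1,\dots,N, \tag{2.6}$$

with rational coefficients and $N\ge2$.

LEMMA 1. From (2.5) one can construct in polynomial time a cascade such that $\varphi_N\equiv0$ if (2.5) is false, and $\varphi_N(1)=1$ if it is true.

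LEMMA 2. Given a cascade, take an integer $\Lambda\ge N$ with $|b_k|+\sum_j|c_{kj}|\le\Lambda$ for all $k$. Put $\rho=\Lambda^{-3N}$, $w_k=\rho^{3k}$, $d=N+1$, and let $\theta\in\{0,1\}$. Define (2.2) by

$$\begin{aligned}
\dot x_k&=\rho u_k-\frac1\rho\sum_{j<k}c_{kj}\frac{w_k}{w_j}u_j,& x_k(0)&=-\frac{w_kb_k}{\rho}\qquad(k\le N),\\
\dot x_d&=\theta\sum_{j<N}c_{Nj}\frac{w_d}{w_j}u_j,& x_d(0)&=\theta w_db_N .
\end{aligned} \tag{2.7}$$

Then $\|B\|\le2^{-d}$, $|x_0|\le1$, and

$$|u_k^*(1-s)/w_k-z_k(s)|\le\rho\qquad\text{for }k\le N,\ 0\le s\le1. \tag{2.8}$$

For methods that store the control explicitly, the construction gives a lower bound that needs no complexity assumption.

THEOREM 2.2. There is a constant $C$ such that for every $n\ge1$ some problem (2.1)–(2.3), with $A=0$, $d\le Cn$ and coefficients of at most $Cn^3$ bits, has the following property. If $u\in Q$ consists of $P$ polynomial pieces of degree at most $D$, with arbitrary breakpoints, and $f(u)-f^*\le2^{-Cn^3}$, then $P(D+1)\ge3^n$.

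In discrete time, the number of periods plays the role of precision.

COROLLARY 2.3. Let $T$ be given in binary. It is PSPACE-hard to find, within absolute error $1$, the minimum of $\sum_{i=0}^{T-1}(|x_i|^2+|u_i|^2)$ subject to $x_{i+1}=x_i+Bu_i$ and $u_i\in[0,1]^d$.

## 3. The planning models

In the model of [7, 16], sector $i$ has capital $k_i$, investment $\delta_i$ and a CES production function $V_i$. We take the special case $V_i=\gamma_ik_i$, in which the distribution parameter and the returns to scale equal one and labour drops out. We also omit depreciation, discounting and technical change. The problem is then to maximize

$$W=\int_0^1\sum_ia_i\,c_i(t)^{b_i}\,dt \tag{3.1}$$

subject to

$$c=(I-\mathsf A)V-\mathsf B\delta,\qquad \dot k=\delta,\qquad 0\le\delta_i\le M,\qquad k(0)=k^0,\quad k(1)=k^1. \tag{3.2}$$

The Leontief matrix $\mathsf A$, the capital matrix $\mathsf B$ and the weights $a_i$ are nonnegative, and $0\le b_i\le1$. This is a concave program. The number of sectors is part of the input.

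THEOREM 3.1. Computing the maximal welfare in (3.1), (3.2) is PSPACE-hard. This holds even if $\mathsf A^2=0$, every $b_i$ is $1/2$ or $1$, feasible plans exist, and all of them satisfy $c_i(t)\ge1/2$.

The second model is linear. A *multiclass fluid network* has stocks $q_i$, processing rates $u_i$ and external inflows $\lambda_i\ge0$. A fraction $P_{ji}\ge0$ of the output of class $j$ joins class $i$, and the remainder leaves. The network is *open* if the substochastic matrix $P$ has spectral radius below one. The classes are partitioned among servers. Given holding costs $h_i>0$, service times $\tau_i>0$ and initial stocks, one minimizes $\int_0^T\sum_ih_iq_i\,dt$ subject to

$$\dot q=\lambda+P^{\top}u-u,\qquad q\ge0,\quad u\ge0,\qquad \sum_{i\in S}\tau_iu_i\le1\ \text{ for every server }S. \tag{3.3}$$

THEOREM 3.2. Computing the optimal cost of an open fluid network with rational data is PSPACE-complete. Hardness holds for $T=1$ and acyclic networks of two stages, with two classes at each first-stage server and one class at each second-stage server.

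Up to an additive constant, this problem is the separated continuous linear program

$$\min\int_0^Tc(t)^{\top}u\,dt,\qquad \int_0^tGu\,ds\le a(t),\qquad Hu\le b,\qquad u\ge0,$$

with constant $G,H,b$ and affine $a,c$. Computing the value of such programs is therefore PSPACE-hard.

## 4. Conclusion

Convexity and good conditioning bound the number of iterations of a method of dynamic optimization. Unless P = PSPACE, they do not make its total work polynomial in the size of the data and the number of digits. For the same reason, the work in discrete time cannot be polynomial in the size of the data and the logarithm of the number of periods.

These are worst-case results for growing dimension. They do not concern a fixed number of sectors, and they are compatible with methods polynomial in $1/\varepsilon$. The coefficients in (2.7) have widely different magnitudes. We do not know whether Theorem 2.1(2) holds for coefficients of bounded length.

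## Appendix

For the formula (2.5) put $v_0=\Phi$. Let $v_k(\xi_{k+1},\dots,\xi_n)=1$ if

$$v_{k-1}(0,\xi_{k+1},\dots,\xi_n)=v_{k-1}(1,\xi_{k+1},\dots,\xi_n)=0,$$

and let $v_k=0$ otherwise. Two consecutive steps apply one pair $\forall\exists$, so $v_n$ is the truth value of (2.5).

### Proof of Lemma 1

A *signal* is a function $bs+\sum c_jKz_j$ with rational coefficients, formed from gates already constructed. Signals are $C^2$. We shall repeatedly use the following rule. Suppose that $y\in C^2[0,1]$ and

$$y(0)=y'(1)=0,\qquad y''=\sum_ia_i\,(y_i)_+, \tag{A.1}$$

where the $y_i$ are signals and the $a_i$ are rational. Then $y=-\sum a_iK(y_i)_+$, so $y$ is a signal once the gates $(y_i)_+$ are appended.

*(a) A substitute for the constant 1.* Take $z_1=s$. Since $Kz_1=s/2-s^3/6$, we may take $z_2=(s/4-s^3)_+$, which vanishes on $[1/2,1]$. Put $e=240Kz_2$. This signal is concave and nonnegative, $e(0)=0$, and $e=1$ on $[1/2,1]$.

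*(b) Profiles and phases.* A *profile* is a $C^2$ cubic spline on $\mathbb R$, with rational knots and coefficients, that vanishes on $(-\infty,1/4]$ and is constant on $[3/4,\infty)$. A *phase of speed* $\nu$ is a signal $p$ such that $p\le0$ on $[0,1/2]$, $p(1)=1$, and $p'=\pm\nu$ wherever $1/4<p<3/4$.

Let $S$ be any $C^2$ function that is constant on each side of $(1/4,3/4)$. Then

$$(S\circ p)''=\nu^2S''(p),\qquad (S\circ p)'(1)=0. \tag{A.2}$$

Indeed, $p''=0$ where $1/4<p<3/4$, and $S'(p)=S''(p)=0$ elsewhere.

For a profile, $S''(p)=\sum a_i(p-\kappa_i)_+$ with $\kappa_i\ge1/4$. Moreover $(p-\kappa_i)_+=(p-\kappa_ie)_+$, because both sides vanish on $[0,1/2]$. By (A.1), *a profile of a phase is a signal*.

*(c) The clock.* Take the continuous ramp that rises linearly from $0$ at $1/6$ to $1$ at $5/6$ and is constant elsewhere. Let $H$ be its convolution with the symmetric triangular probability density on $[-1/6,1/6]$. Then $H$ is a nondecreasing $C^2$ cubic spline, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Its slope is $3/2$ wherever $1/4<H<3/4$.

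Divide $[1/4,3/4]$ into eight consecutive closed cells $C_i=[l_i,l_i+1/16]$, and put

$$H_i(p)=H(16(p-l_i)),\qquad F=H_1-H_3+H_5 .$$

The profile $F$ equals $0$ on $C_4$, and equals $1$ on $C_2$ and from $C_6$ onwards. Its slope is $\pm24$ wherever $1/4<F<3/4$. Define

$$p_n=2s-e,\qquad p_{k-1}=F(p_k),\qquad X_k=H_4(p_k)\qquad(k=n,\dots,1). \tag{A.3}$$

Concavity gives $e\ge2s$ on $[0,1/2]$, so $p_n$ is a phase of speed $2$. By (b) and induction, $p_k$ is a phase of speed $\nu_k=2\cdot24^{n-k}$, and each $X_k$ is a signal.

For $k<n$, the inequality $p_k>0$ implies $p_{k+1}>0$ and $p_{k+1}\notin C_4$. Hence

$$X_{k+1},\dots,X_n\ \text{ are locally constant, with values in }\{0,1\},\ \text{ on }\{p_k>0\}. \tag{A.4}$$

*(d) Conditional steps.* Let $\beta_i^+$ be a cubic B-spline with equally spaced knots and values in $[0,1]$, supported on the left half of $C_i$. Let $\beta_i^-$ be its translate to the right half. Both are profiles.

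Let $G_i$ vanish to the left of $C_i$ and satisfy $G_i''=a(\beta_i^+-\beta_i^-)$, with $a>0$. Then $G_i$ is nondecreasing and is constant to the right of $C_i$. Choose the rational number $a$ so that this constant is $1$.

Now let $p$ be a phase of speed $\nu$, let $R\ge0$ be a signal, and let $v:\{p>0\}\to\{0,1\}$ be locally constant. Suppose that, wherever $p\in C_i$, we have $R=0$ if $v=1$ and $R\ge1$ if $v=0$. We claim that $y=vG_i(p)$, extended by zero, is a signal.

The function $y$ vanishes on $\{p<1/4\}$ and is $C^2$ on $\{p>0\}$, so it is $C^2$. Also $v\beta_i^\pm(p)=(\beta_i^\pm(p)-R)_+$. Where $p\in C_i$ this follows from the hypothesis, and elsewhere both sides vanish. By (A.2), $y(0)=y'(1)=0$ and

$$y''=a\nu^2\big[(\beta_i^+(p)-R)_+-(\beta_i^-(p)-R)_+\big].$$

The claim follows from (A.1). The case $R=0$, $v=1$ shows that $G_i(p)$ is a signal. Consequently $(1-v)G_i(p)$ is a signal too.

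*(e) Evaluation.* We show by induction that

$$Y_k=v_k(X_{k+1},\dots,X_n)\,G_7(p_k),$$

understood as zero where $p_k\le0$, is a signal. The local constancy required in (d) is supplied each time by (A.4).

Represent the literals $\xi_j$ and $\neg\xi_j$ by the nonnegative signals $X_j$ and $e-X_j$. For each clause apply (d) to $p_0$ and $C_2$, with $R$ the sum of its literals. The resulting signal is $G_2(p_0)$ if the clause is false and $0$ otherwise. Where $p_0\in C_7$, the sum of these signals counts the false clauses. Applying (d) to this sum and $C_7$ gives $Y_0$.

Let $k\ge1$. Where $p_k\in C_2$ we have $p_{k-1}=1$ and $X_k=0$, so $Y_{k-1}=v_{k-1}(0,X_{k+1},\dots)$. Where $p_k\in C_6$ we have $p_{k-1}=1$ and $X_k=1$, so $Y_{k-1}=v_{k-1}(1,X_{k+1},\dots)$. Two applications of (d) with $R=Y_{k-1}$ show that

$$v_{k-1}(0,X_{k+1},\dots)\,G_2(p_k)+v_{k-1}(1,X_{k+1},\dots)\,G_6(p_k)$$

is a nonnegative signal. Where $p_k\in C_7$ it is an integer, and it vanishes there exactly when $v_k=1$. One more application of (d) gives $Y_k$.

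Finish with the gate whose input is $\varphi_N=Y_n=v_nG_7(p_n)$. It has the required property, since $p_n(1)=1$.

Each use of (b) or (d) adds a bounded number of gates. It expresses the new signal through them with coefficients that are fixed rational multiples of some $\nu_k^2$. If $\ell$ is the length of (2.5), there are $O(\ell)$ gates, and each input combines $O(\ell)$ such signals. The construction therefore takes polynomial time. ∎

### Proof of Lemma 2

In every row of $B$, the absolute values of the off-diagonal entries sum to at most $\Lambda\rho^2$. Hence $\|B\|\le\rho+\sqrt d\,\Lambda\rho^2\le2\rho\le2^{-d}$. Likewise $|x_0|\le\sqrt d\,\Lambda\rho^2\le1$. The control $u_d$ does not act on the state, so $u_d^*=0$.

Reverse time and rescale by putting

$$\zeta_k(s)=u_k(1-s)/w_k,\qquad (J\zeta)(s)=\int_s^1\zeta(r)\,dr,\qquad \psi_k(\zeta)=b_k+\sum_{j<k}c_{kj}J\zeta_j .$$

Since $J^*J=K$ and $J^*1=s$, we have $J^*\psi_k(\zeta)=\varphi_k(\zeta)$, the expression (2.6) with $\zeta$ in place of $z$. The cost becomes

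$$f=\sum_{k\le N}w_k^2\int_0^1\Big[\zeta_k^2+\big(\rho J\zeta_k-\rho^{-1}\psi_k\big)^2\Big]ds+\theta w_d^2\int_0^1\psi_N^2\,ds. \tag{A.5}$$

Its gradient with respect to $\zeta_k$ is $2w_k^2(\zeta_k-\varphi_k(\zeta)-E_k)$, where, with $c_{NN}=0$,

$$E_k=-\rho^2K\zeta_k+\sum_{l=k+1}^N\rho^{6(l-k)}c_{lk}\big(K\zeta_l-\rho^{-2}\varphi_l(\zeta)\big)-\theta\rho^{6(d-k)}c_{Nk}\varphi_N(\zeta).$$

At the optimum, $\zeta_k$ is therefore the pointwise projection of $\varphi_k(\zeta)+E_k$ onto $[0,1/w_k]$. Since $0\le z_k\le\Lambda^k\le1/w_k$, the gate $z_k$ is the projection of $\varphi_k(z)$ onto the same interval.

Let $Z=\max(1,\max_k\|\zeta_k\|_\infty)$. The operator $K$ has norm at most $1$ in the supremum norm, so $|\varphi_l(\zeta)|\le\Lambda Z$ and

$$\|E_k\|_\infty\le\rho^2Z(1+3\Lambda^3\rho^2)\le2\rho^2Z .$$

Put $D_0=0$ and $D_k=\max_{j\le k}\|\zeta_j-z_j\|_\infty$. Projections are nonexpansive, so $D_k\le\Lambda D_{k-1}+2\rho^2Z$. It follows that

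$$D_N\le2\Lambda^N\rho^2Z\le2\Lambda^N\rho^2(\Lambda^N+D_N).$$

As $2\Lambda^N\rho^2\le1/2$, we obtain $D_N\le4\Lambda^{2N}\rho^2\le\rho$. ∎

### Proof of Theorem 2.1

(1) Let $h=2^{-k}$. Average a control over each time step of length $h$, and round its components down to multiples of $h$. This does not increase $\int|u|^2$. The primitive of the control changes by $O(h\sqrt d)$, and by Gronwall's inequality so does the state.

Euler's recursion, with states rounded to multiples of $h^2$, adds another error $O(h\sqrt d)$. All states have norm $O(\sqrt d)$. Conversely, each discrete control sequence defines an element of $Q$ to which the same Euler estimate applies. The least discrete cost thus differs from $f^*$ by $O(dh)$.

A nondeterministic machine can test whether this cost is below a threshold. It guesses the controls one step at a time and stores only the step number, the current state and the accumulated cost. For $k=m+O(\log(2d))$ this uses polynomial space. Savitch's theorem and bisection give $f^*$.

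Let $-\dot\pi=A^{\top}\pi+x^*$ and $\pi(1)=0$. Then $u^*(0)$ is the projection of $-B^{\top}\pi(0)$ onto $[0,1]^d$. The value $f^*$ is convex in $x_0$, and keeping the control fixed gives

$$f^*(x_0+y)\le f^*(x_0)+2\pi(0)\cdot y+C|y|^2 .$$

Convexity, together with this inequality for $-y$, gives the corresponding lower bound with $-C|y|^2$. So $\pi(0)$ is obtained from difference quotients of $f^*$. The computation above applies equally for $|x_0|\le2$.

(2) Apply Lemma 2 to the cascade of Lemma 1. The data (2.7) have polynomial length. By (2.8), $|u_N^*(0)/w_N-v_n|\le\rho$, so computing $u^*(0)$ within $w_N/4$ decides (2.5).

Let $f_\theta^*$ and $\zeta^\theta$ be the value and the minimizer of (A.5). Using each minimizer in the other problem gives

$$\|\psi_N(\zeta^1)\|_2^2\le\frac{f_1^*-f_0^*}{w_d^2}\le\|\psi_N(\zeta^0)\|_2^2 .$$

By (2.8), both functions $\psi_N(\zeta^\theta)$ are uniformly within $\Lambda\rho\le1/4$ of $\psi_N(z)=\varphi_N'$.

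If (2.5) is false, then $\varphi_N'=0$ and the quotient is at most $1/16$. If it is true, then $\int_0^1\varphi_N'=1$ and the quotient is at least $9/16$. It suffices to compute both values within $w_d^2/16$. ∎

### Proof of Theorem 2.2

Use only the clock (A.3), which is defined for every $n$, followed by the gate $z_N=(p_0-e/4)_+$. Here $N=O(n)$ and $\Lambda=2^{O(n)}$. Thus $w_N\ge2^{-O(n^3)}$, and the coefficients (2.7) have $O(n^3)$ bits.

Each passage of $p_k$ through $(1/4,3/4)$ contains three passages of $p_{k-1}$. Hence there are $3^n$ disjoint open intervals on which $z_N$ runs through $(0,1/2)$ at speed $\nu_0$. Each contains a subinterval of length $1/(8\nu_0)$ on which $z_N\le1/8$, and another on which $z_N\ge3/8$.

Suppose $f(u)-f^*\le w_N^2/(4096\nu_0)$. By (2.4), (2.8) and $\rho\le1/16$, the function $u_N(1-s)/w_N-1/4$ takes both signs in each of the $3^n$ intervals. Each interval therefore contains a breakpoint or a zero of a nonzero polynomial piece. Consequently $P-1+PD\ge3^n$. ∎

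### Proof of Corollary 2.3

Take an instance of Theorem 2.1(2) and use $B/T$ in the discrete problem. By the estimates in the proof of Theorem 2.1(1), without rounding, the discrete minimum divided by $T$ is $f^*+O(d/T)$. An error of $1$ in the minimum contributes only $1/T$. Take $T=2^{m+O(\log(2d))}$. ∎

### Proof of Theorem 3.1

Take (2.1)–(2.3) with $A=0$. For $y\in[0,1]^d$ let $\Psi(y)$ be the minimum of $f$ under the additional condition $\int_0^1u=y$. The function $\Psi$ is convex, and $\min\Psi=f^*$.

It is also Lipschitz, with a constant polynomial in $d$. Indeed, a convex combination of $u_j$ with $0$ or $1$ moves its mean from $y_j$ to $y_j'$ at $L_1$-distance $|y_j-y_j'|$, and $f$ is $O(\sqrt d)$-Lipschitz on $Q$ in $L_1$.

The minimum of a convex Lipschitz function on a cube can be computed in polynomial time from approximate values at rational points of the cube. This is the Yudin–Nemirovskii theorem [4, Section 4.3], applied to the truncated epigraph. It is therefore enough to obtain $\Psi(y)$ from one planning problem.

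Write $B=B_+-B_-$ entrywise. For $u,\tilde u\in Q$, with primitives $U,\tilde U$ vanishing at $0$, define a vector of $4d$ functions

$$g=\big(u,\ -\tilde u,\ x_0+B_+U-B_-\tilde U,\ -x_0-B_+\tilde U+B_-U\big).$$

The functional $\int|g|^2$ is convex and symmetric in $(u,\tilde u)$, and equals $2f(u)$ when $u=\tilde u$. Its minimum under $U(1)=\tilde U(1)=y$ is therefore $2\Psi(y)$.

Put $\omega=(u,\mathbf 1-\tilde u)$ and $\Omega(t)=\int_0^t\omega$. Then $|g_r|\le2d$ and

$$g_r=\alpha_r-\sigma_rt+\sum_j(\mathsf A_{rj}\Omega_j+\mathsf B_{rj}\omega_j),\qquad \sigma_r,\ \mathsf A_{rj},\ \mathsf B_{rj}\ge0 .$$

Let $0<M\le1/(4d)$. Build an economy with $2d$ sectors $j$ and $4d$ further sectors $r$. The only nonzero entries of its two matrices are among the $\mathsf A_{rj}$ and $\mathsf B_{rj}$, so $\mathsf A^2=0$.

* For sector $j$ take $\gamma_j=k_j^0=1$ and write $\delta_j=M\omega_j$. Choose $k_j^1$ to impose $\Omega(1)=(y,\mathbf 1-y)$. Take $b_j=1$ and $a_j=\sum_r\mathsf A_{rj}$.
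* For sector $r$ with $\sigma_r>0$ take $\gamma_r=\sigma_r$ and $k_r^1=k_r^0+M$, which forces $\delta_r\equiv M$. If $\sigma_r=0$, take $\gamma_r=1$ and $k_r^1=k_r^0$, which forces $\delta_r\equiv0$. In both cases take $\gamma_rk_r^0=1+\sum_j\mathsf A_{rj}-M\alpha_r$, $b_r=1/2$ and $a_r=2$.

Now (3.2) gives $c_j=1+M\Omega_j$ and $c_r=1-Mg_r\ge1/2$. Expand

$$2\sqrt{c_r}=2-Mg_r-\tfrac14M^2g_r^2+O(M^3d^3).$$

The first-order terms containing $\Omega_j$ cancel against those of $a_jc_j$. The first-order terms containing $\omega_j$ have prescribed integrals. Hence

$$\max W=W_0-\tfrac12M^2\Psi(y)+O(M^3d^4),$$

where $W_0$ is an explicit rational number. A choice of $M$ with $m+O(\log(2d))$ bits gives $\Psi(y)$ within $2^{-m}$. ∎

### Proof of Theorem 3.2

*(a) A program with memory.* We work on $[0,T]$ with $T=2^n+1$. Multiplying all rates by $T$ at the end gives horizon $1$. A *program* is a sequence

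$$y_k=S_k[\varphi_k(y)],\qquad \varphi_k(y)=\alpha_k+\beta_kt+\sum_{j<k}c_{kj}y_j,\qquad k=1,\dots,N,$$

$$S_k[\varphi](t)=\max_{0\le s\le t}\big(\varphi(s)_+-r_k(t-s)\big).$$

Take an integer $\Lambda\ge2$ bounding all $|\beta_k|+\sum_j|c_{kj}|$, and put $L_k=\Lambda^k$. A gate is either *plain*, with $r_k=L_k$, or *holding*, with $0<r_k\le1$. By induction, $\varphi_k(y)$ is $L_k$-Lipschitz and $-r_k\le\dot y_k\le L_k$. In particular, a plain gate returns $\varphi_k(y)_+$.

For $0\le k\le n$ and rational $\vartheta$, the function $\operatorname{dist}(t,\vartheta+2^k\mathbb Z)$ is obtained with $O(n)$ plain gates. To see this, shift $\vartheta$ into $(-2^k,0]$, start from $g=t-\vartheta$, and apply the folds $g\mapsto g-2(g-2^i)_+$ for $i=n+1,n,\dots,k-1$.

Assign to the time $j\in\{1,\dots,2^n\}$ the binary digits $\xi_1,\dots,\xi_n$ of $j-1$, least significant first. Put

$$D_k(t)=\operatorname{dist}\big(t,\tfrac12(2^{k-1}+1)+2^k\mathbb Z\big)-2^{k-2}.$$

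Within $1/8$ of $j$, we have $D_k\ge3/8$ if $\xi_k=1$, and $D_k\le-3/8$ otherwise. Represent the literals by $4(\pm D_k)_+$. Let $R$ be the sum, over all clauses, of $(1-\text{sum of the literals})_+$. Then $R\ge0$, and within $1/8$ of $j$ it counts the false clauses. Define

$$a_0=\big(1-8\operatorname{dist}(t,\mathbb Z)-R\big)_+,\qquad a_k=\big(1-8\operatorname{dist}(t,2^k\mathbb Z)-4\hat a_{k-1}\big)_+,$$

where $\hat a_k$ is the holding gate with input $a_k$ and rate $\frac23\,2^{-k}$.

Clearly $0\le a_k\le1$, and $a_k$ vanishes at distance at least $1/8$ from $2^k\mathbb Z$. We claim that, within $1/8$ of a positive multiple $j\le2^n$ of $2^k$,

$$a_k(t)=v_k(\xi_{k+1},\dots,\xi_n)\,(1-8|t-j|).$$

This holds for $k=0$. For $k\ge1$, the two relevant values of $v_{k-1}$ occur at the times $j-2^{k-1}$ and $j$. There are three cases.

* If the later value is $1$, then $\hat a_{k-1}\ge1-8|t-j|$, so $a_k=0$.
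* If the earlier value is $1$, then $\hat a_{k-1}\ge1-\frac23\cdot\frac98=\frac14$, so again $a_k=0$.
* If both are $0$, every previous pulse ended at least $2^k-1/4$ time units ago. The decay over this time is at least $7/6$, so $\hat a_{k-1}=0$.

This proves the claim. End the program with the plain gate $(1-8|t-2^n|-4\hat a_{n-1})_+$, the absolute value being supplied by one more plain gate. The program has polynomial size, and its output $y^\circ$ satisfies

$$\int_0^Ty_N^\circ\,dt=v_n/8. \tag{A.6}$$

*(b) A convex problem that follows the program.* Call $y$ *admissible* if $y(0)=y^\circ(0)$ and $-r_k\le\dot y_k\le L_k$ for all $k$. Put $\mu[g](t)=\max_{s\le t}g(s)_-$, $L=L_N$, $\varepsilon=1/(640NT^2L^3)$, and

$$F_N(y)=\sum_{k=1}^N\int_0^T(\varepsilon^ky_k+2\mu_k)\,dt,\qquad \mu_k=\mu[y_k]+\mu[y_k-\varphi_k(y)] .$$

An admissible minimizer $y$ exists by compactness. Put $\Delta_k=y_k-S_k[\varphi_k(y)]$ and $d_k=\|\Delta_k\|_\infty$. For $s\le t$,

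$$y_k(t)\ge y_k(s)-r_k(t-s)\ge\varphi_k(y)(s)_+-\mu_k(t)-r_k(t-s).$$

Thus $\Delta_k\ge-\mu_k$, and so $\varepsilon^k\Delta_k+2\mu_k\ge\varepsilon^k|\Delta_k|$. Also $\Delta_k(0)=0$ and $\Delta_k$ is $2L$-Lipschitz, whence $\int|\Delta_k|\ge d_k^2/(4L)$.

Let $y^{(k)}$ keep the first $k$ components of $y$ and compute the others by the program. It is admissible, and its penalties $\mu_l$ vanish for $l>k$. Each $S_l$ is nonexpansive in the supremum norm, so $\|y^{(k)}-y^{(k-1)}\|_\infty\le Ld_k$. With $\eta=\varepsilon TL^2$ we obtain

$$F_N(y^{(k)})-F_N(y^{(k-1)})\ge\frac{\varepsilon^kd_k^2}{4L}-2\varepsilon^{k+1}TLd_k=\frac{\varepsilon^k}{4L}(d_k^2-8\eta d_k).$$

Sum these inequalities from $k$ to $N$. The left side is $F_N(y)-F_N(y^{(k-1)})\le0$, and every bracket on the right is at least $-16\eta^2$. Hence $d_k^2-8\eta d_k\le16\eta^2$, which gives $d_k\le10\eta$. Since $y^{(0)}=y^\circ$,

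$$\|y-y^\circ\|_\infty\le10NL\eta=1/(64T). \tag{A.7}$$

Let $F_{N-1}$ be the same sum without its last term. Let $\tilde y$ minimize it, with $\tilde y_N$ computed by the program. The same argument proves (A.7) for $\tilde y$. Comparing the two problems gives

$$\int_0^Ty_N\,dt\le\varepsilon^{-N}\big(\min F_N-\min F_{N-1}\big)\le\int_0^T\tilde y_N\,dt .$$

By (A.6) and (A.7), the middle term is within $1/64$ of $v_n/8$. Computing both minima within $\varepsilon^N/64$ therefore decides (2.5).

*(c) The network.* We realize $F_N$; the construction for $F_{N-1}$ is the same.

For each $k$ take a first-stage server of capacity $r_k+L_k$. It has two classes, with rates $u_k,\bar u_k$, no inflow, and initial stocks $T(r_k+L_k)$. If these servers never idle, their schedules correspond exactly to the admissible $y$, through

$$\dot y_k=u_k-r_k=L_k-\bar u_k .$$

Let $g$ be one of the $2N$ functions $y_k$ and $y_k-\varphi_k(y)$, and let $e_j$ be its coefficient of $y_j$. Then $g(0)\ge0$ and

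$$\dot g=\sum_j\big((e_j)_+u_j+(e_j)_-\bar u_j\big)+\kappa_g$$

for a known constant $\kappa_g$.

Give $g$ a second-stage class with its own server, whose output leaves the network. Route to it the fractions $\sigma(e_j)_+$ of $u_j$ and $\sigma(e_j)_-$ of $\bar u_j$. Here $\sigma=1/(2N\Lambda)$, so the fractions leaving each class sum to at most one. Choose its external inflow and its positive capacity so that their difference is $\sigma\kappa_g$. Take $\sigma g(0)$ as its initial stock.

The stock of this class is $\sigma g$ plus the cumulative unused capacity of its server. The unused capacity is nondecreasing, so feasibility requires it to be at least $\sigma\mu[g]$. This bound is attained, because $-\sigma\dot g$ never exceeds the capacity. With holding cost $2/\sigma$, the class therefore contributes $2\int(g+\mu[g])\,dt$ at best.

The two stocks at first-stage server $k$ are $-y_k$ and $+y_k$, up to known affine functions of time. Choose their holding costs larger than $2/\sigma$, with a difference that makes the total coefficient of $y_k$ in the cost equal to $\varepsilon^k$.

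First-stage idling is then useless. Assigning idle capacity to $\bar u_k$, with all other rates unchanged, preserves feasibility and only moves fluid to cheaper classes or out of the network. The optimal cost is thus $\min F_N$ plus an explicit rational constant. This proves hardness.

*(d) Polynomial space.* Consider any open network with $d$ classes, and let $w=(I-P^{\top})^{-1}\mathbf 1>0$. This vector has polynomial length. Averaging the rates over $2^k$ equal time steps preserves feasibility and the stocks at the grid points.

At those points replace the cumulative outputs $U$ by $(U-\eta w)_+$, where now $\eta>0$ is a small parameter. No increment of $U$ increases. Each class either has processed nothing so far, or has its stock raised by at least $\eta(w-P^{\top}w)_i=\eta$. We may therefore round all increments down to multiples of $\eta2^{-k}/d$ and keep feasibility, since this reduces each cumulative inflow by at most $\eta$.

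With $k$ and $\log(1/\eta)$ polynomial in the input length, these changes alter the cost by less than $2^{-m-1}$. Guessing the rounded increments step by step, as in the proof of Theorem 2.1(1), completes the proof. ∎
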